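\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nmin}{n^*}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the Hu--Olive formula for the minimal null control time of some 1D linear hyperbolic balance laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

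\begin{document}

\maketitle

\begin{abstract}
Hu and Olive determined the minimal null control time of 1D linear hyperbolic systems with distinct nonzero speeds and one-sided boundary controls, provided that the coefficients are smooth enough and satisfy a rank condition of finite order at the uncontrolled end. We give a short proof of this result, based on convolution in time. Their row reduction theorem becomes an instance of Taylor's formula, and neither equivalent systems nor duality are needed.
\end{abstract}

\textbf{Keywords.} Hyperbolic systems; Minimal control time; Volterra operators

\vspace{0.2cm}
\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 45D05

\tableofcontents

\section{Introduction}

\subsection{Problem description}

This note deals with the time needed to bring a one-dimensional (1D) linear hyperbolic system to rest by acting at one end of the interval. For $(t,x)\in(0,T)\times(0,1)$, the system reads
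\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
The state $y$ has $n=m+p$ real components, with $m,p\geq1$. The first $m$ of them form $y_-$ and the others form $y_+$. The control is $u$, and $Q\in\R^{p\times m}$. We assume that $\Lambda,M\in C^{r+1}([0,1])^{n\times n}$ for an integer $r\geq0$, and that $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ with
$$
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_{m+p}\quad\text{on }[0,1].
$$

Given $G\in C^0([0,1])^{p\times m}$, we call \emph{system $(Q,G)$} the system with the same boundary and initial conditions and with the equations
$$
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=\begin{pmatrix}0\\G(x)\end{pmatrix}y_-(t,0).
$$
Our $G$ is the matrix $G_{+-}$ of \cite{HO25}. For $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^m$, each of the two systems has exactly one solution in the class
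\begin{equation}\label{class}
C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n),
\end{equation}
see e.g. \cite{CHOS21}. The equations hold along the characteristics or, equivalently, in the sense of distributions.

\begin{definition}
For either system, $\cR_T$ is the space of all $y^0\in L^2(0,1)^n$ for which some control gives $y(T,\cdot)=0$. The system is null controllable in time $T$ if $\cR_T=L^2(0,1)^n$. The infimum $\Tinf$ of these times is its minimal null control time.
\end{definition}

We set
$$
\tau_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\qquad T_i=|\tau_i(1)|\quad(1\leq i\leq n),\qquad T_0=\max\{T_m,T_{m+1}\}.
$$
The characteristics of the $i$-th equation are the curves on which $t-\tau_i(x)$ is constant, and
\begin{equation}\label{order}
T_1<\cdots<T_m,\qquad T_{m+1}>\cdots>T_{m+p}.
\end{equation}
We write $A_k$ for the $k$-th row of a matrix $A$ and $A_{1:k}$ for its first $k$ rows. Finally, $\nmin=\min\{m,p\}$.

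\begin{definition}\label{def indices}
Let $\hat Q\in\R^{\nmin\times m}$ have rank $\nmin$. By adding to each row a combination of the rows above it, we can arrange that the first nonzero entries of the rows lie in distinct columns. We call these columns $c_1,\ldots,c_{\nmin}$ and we set
$$
T^*(\hat Q)=\max_{1\leq k\leq\nmin}\left\{T_{m+k}+T_{c_k},\ T_m\right\}.
$$
\end{definition}

The indices are well defined, because $\{c_1,\ldots,c_k\}$ is the set of positions at which a combination of $\hat Q_1,\ldots,\hat Q_k$ can have its first nonzero entry. They are the indices of the canonical form of $\hat Q$ used in \cite{HO22,HO25}. Note that $T^*(\hat Q)\geq T_0$.

\subsection{Literature}

The survey \cite{HO26b} gives a full account of the subject. The following results are the ones that concern us.

\begin{itemize}
\item
Russell \cite{Rus78} showed that system \eqref{syst} is always null controllable in time $T_m+T_{m+1}$. Weck \cite{Wec82} computed $\Tinf$ when $M=0$.

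\item
Coron and Nguyen \cite{CN19,CN21} improved Russell's time for generic $Q$ and every $M$. Hu and Olive then computed $\Tinf$ when $\rank Q=p$ in \cite{HO21a}, completed the case $n=2$ in \cite{HO21b}, and found the extreme values of $\Tinf$ as $M$ varies in \cite{HO22}. Constant coefficients with $m=1$ are studied in \cite{HO26a}.

\item
In \cite{HO25}, Hu and Olive proved that a row of $(Q,G)$ can be replaced by a differentiated one, without changing $\Tinf$, when the corresponding row of $Q$ depends on the previous ones \cite[Theorem 3.3]{HO25}. If such replacements produce a boundary matrix whose first $\nmin$ rows $\hat Q$ are independent, they conclude that
\begin{equation}\label{formula}
\Tinf=T^*(\hat Q).
\end{equation}
They transfer this conclusion to system \eqref{syst}, for which $\hat Q$ is computed from $Q$ and finitely many derivatives of $\Lambda$ and $M$ at $x=0$.

\item
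More recently, Hu, Olive and Xin \cite{HOX26} treated bounded $M$ when $2\leq m\leq p$ and the leading block of $Q$ of size $m-1$ is invertible.
\end{itemize}

Our purpose is to simplify the proof of the results of \cite{HO25}. That proof starts from the backstepping transformation \cite{CVKB13,HDMVK16,HVDMK19}, with a kernel of class $C^{r+1}$. It uses three results of \cite{HO22} (Proposition 4.1, Theorem 7.1 and Corollary 1.12), then an induction that alternates changes of state and differentiations, and finally linear systems of growing size for the derivatives of the kernel.

We use none of these. The condition $y(T,\cdot)=0$ is written as a system of convolution equations for the trace $y_-(\cdot,0)$. The row reduction theorem is then a single identity (Theorem \ref{thm row}), and \eqref{formula} comes from the inversion of one Volterra operator (Theorem \ref{thm G}). System \eqref{syst} is decoupled by a convolution in time and falls under the same argument (Theorem \ref{thm M}). Besides well-posedness, these three proofs only quote Russell's theorem and textbook functional analysis. As in \cite{HO25}, formula \eqref{formula} is obtained under a rank condition (Definition \ref{def reduce}), and it is not claimed otherwise.

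Several ingredients have earlier sources. Convolution equations for the null condition appear in \cite{HO21b} and in the proof of \cite[Lemma 2.4]{HO25}. Our triangular polynomial matrix is a form of the interactor of Wolovich and Falb \cite{WF76}, and the procedure of \cite{HO25} is akin to Silverman's structure algorithm \cite{Sil69}. Solutions are commonly represented by time convolutions of their traces in control engineering, see e.g. \cite{MW26}. Our convolution kernel is a backstepping kernel in other coordinates, and we construct it through a Cauchy problem, as is done for constant coefficients in \cite{HO26a}. Its Taylor coefficients obey the transport equations of geometrical optics \cite{Lax57}.

\paragraph{Organization of the paper.}
Section \ref{sect prelim} sets up the convolution equations. Section \ref{sect G} treats the systems $(Q,G)$ and Section \ref{sect M} treats system \eqref{syst}. In Section \ref{sect app} we recover the applications given in \cite{HO25}.

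\section{Preliminary results}\label{sect prelim}

\subsection{Volterra operators}

For a continuous matrix function $g$ on $[0,+\infty)$, we set
$$
(g*w)(t)=\int_0^t g(t-\sigma)w(\sigma)\,d\sigma,\qquad (Jw)(t)=\int_0^t w(\sigma)\,d\sigma.
$$
These operators are compact on $L^2(0,T)$, and $J$ is injective and commutes with $g*$. We recall three facts.

\begin{enumerate}[(F1)]
\item\label{F1}
If $U$ is an invertible matrix, then $U+g*$ is invertible on $L^2(0,t)$ for every $t$, by the Neumann series. Hence $(U+g*)w$ vanishes on $(0,t)$ if and only if $w$ does. This last property is shared by every nonzero scalar polynomial in $J$, which is the product of such an operator and a power of $J$.

\item\label{F2}
If $g\in C^1$, then $g*=g(0)J+J(g'*)$. Thus, for $g\in C^d$, the operator $A=Q+g*$ satisfies Taylor's formula
\begin{equation}\label{taylor}
A=\sum_{l=0}^d A^lJ^l+J^d(g^{(d)}*),\qquad A^0=Q,\quad A^l=g^{(l-1)}(0)\quad(l\geq1).
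\end{equation}
Here $l$ is an upper index in $A^l$. The coefficients of such an expansion are unique: if $A=0$, then $A^0=0$ since the other terms are compact, and we can cancel $J$ and repeat.

\item\label{F3}
If a bounded operator between Hilbert spaces has a range of finite codimension, then so does its sum with any compact operator \cite[Theorem IV.5.26]{Kat95}.
\end{enumerate}

\subsection{The null condition as a convolution equation}

To a system $(Q,G)$ we attach the operator
\begin{equation}\label{def A}
A=Q+g*,\qquad\text{where}\quad g_j(\tau_{m+j}(x))=G_j(x).
\end{equation}
The row $g_j$ is extended from $[0,T_{m+j}]$ to $[0,+\infty)$ in any way that keeps its regularity. For $T\geq T_0$, let
$$
N_T(A)=\left\{w\in L^2(0,T)^m \ \middle|\ A_jw=0\text{ on }(0,T_{m+j})\text{ for }1\leq j\leq p\right\}.
$$
This closed subspace does not depend on the extension. We also define
$$
\rho:L^2(0,T)^m\to L^2(0,1)^m,\qquad(\rho w)_i(x)=w_i(T+\tau_i(x)).
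$$
Up to a change of variable, $\rho$ restricts each $w_i$ to $(T-T_i,T)$. In particular, it is onto.

\begin{proposition}\label{prop conv}
System $(Q,G)$ is not null controllable in time $T<T_0$. For $T\geq T_0$, we have
$$
\cR_T=\rho N_T(A)\times L^2(0,1)^p.
$$
\end{proposition}

\begin{proof}
Set $w(t)=y_-(T-t,0)$. If $T<T_i$, the $i$-th characteristics issued from some interval join $t=0$ to $t=T$. The integrals of the source term along them are bounded by $\|G\|_{L^\infty}\|w\|_{L^1}$. So $y_i(T,\cdot)=0$ forces $y^0_i$ to be bounded on this interval, and the first claim follows.

Let $T\geq T_0$. The first $m$ equations are pure transport equations, so that $\rho w=y^0_-$. The values of $w_i$ on $(0,T-T_i)$ are chosen freely through those of $u_i$ on $(0,T-T_i)$, and $y_i(T,\cdot)=0$ is obtained by taking $u_i=0$ afterwards. For the last $p$ equations, put $t=\tau_{m+j}(x)$ and integrate along the characteristic from $(T-t,0)$ to $(T,x)$:
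$$
y_{m+j}(T,x)=Q_jw(t)+\int_0^t g_j(\sigma)w(t-\sigma)\,d\sigma=(A_jw)(t).
$$
Hence $y_+(T,\cdot)=0$ if and only if $w\in N_T(A)$.
\end{proof}

We call a square polynomial matrix $L(X)$ \emph{admissible} if it is lower triangular and no diagonal entry is the zero polynomial.

\begin{lemma}\label{lem row}
Let $L$ be admissible of size $q\leq p$, and let $f\in L^2(0,T)^q$ with $T\geq T_0$. Then $f_j=0$ on $(0,T_{m+j})$ for all $j\leq q$ if and only if $L(J)f$ has the same property.
\end{lemma}

\begin{proof}
Suppose that $f_j=0$ on $(0,T_{m+j})$ for $j<k$. By \eqref{order}, we have $(L(J)f)_k=L_{kk}(J)f_k$ on $(0,T_{m+k})$. By \ref{F1}, this function vanishes there if and only if $f_k$ does. Both implications follow, row after row.
\end{proof}

\subsection{Controllability up to a finite-dimensional space}

The next lemma is not needed for the row reduction theorem. It plays the role of the compactness-uniqueness arguments of \cite{HO21a,CN21}. General principles of this kind can be found in \cite[Appendix A]{KL23} and \cite{Oli26}. Here it is enough to count dimensions.

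\begin{lemma}\label{lem codim}
For either system, if $\cR_T$ has finite codimension, then $\Tinf\leq T$.
\end{lemma}

\begin{proof}
The spaces $\cR_t$ increase with $t$ and equal $L^2(0,1)^n$ for $t\geq T_m+T_{m+1}$. This is Russell's theorem for \eqref{syst}, and for $(Q,G)$ one takes $u=0$.

Let $\delta>0$. If $\cR_t=\cR_{t+\delta}$, then $\cR_{t+\delta}=\cR_{t+2\delta}$. Indeed, a solution that vanishes at time $t+2\delta$ satisfies $y(\delta,\cdot)\in\cR_{t+\delta}=\cR_t$, so its initial state is in $\cR_{t+\delta}$. The sequence $(\cR_{T+k\delta})_{k\geq0}$ therefore increases strictly until it becomes constant. If $\cR_T$ has codimension $q$, this takes at most $q$ steps. Thus $\Tinf\leq T+q\delta$, and $\delta$ is arbitrary.
\end{proof}

\section{The minimal control time of systems $(Q,G)$}\label{sect G}

\subsection{The row reduction theorem}

Fix $k\in\{1,\ldots,p\}$. As in \cite{HO25}, let $\cD_k=\lambda_{m+k}\frac{d}{dx}$, and let $G^\zeta_{1:k-1}$ be the matrix with rows $G_j\circ\zeta_{kj}$, $j<k$. Here $\zeta_{kj}=\tau_{m+j}^{-1}\circ\tau_{m+k}$ is the solution to $\zeta'=\lambda_{m+j}(\zeta)/\lambda_{m+k}$, $\zeta(0)=0$. Terms with the subscript $1:k-1$ are absent when $k=1$. The following is \cite[Theorem 3.3]{HO25}.

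\begin{theorem}\label{thm row}
Let $s\geq0$ and $G\in C^{s+1}$, with $\Lambda\in C^s$ so that $\cD_k^{s+1}$ is defined. Given row vectors $a^0,\ldots,a^s\in\R^{1\times(k-1)}$, set $\omega^0=Q_k$ and
$$
\bar\omega^l=\cD_k^{l-1}G_k+\sum_{i=0}^{l-1}a^i\,\cD_k^{l-1-i}G^\zeta_{1:k-1},\qquad\omega^l=\bar\omega^l(0)\qquad(1\leq l\leq s+1).
$$
Assume that
\begin{equation}\label{hyp row}
\omega^l+a^lQ_{1:k-1}=0\qquad(0\leq l\leq s).
\end{equation}
Let $(\bar Q,\bar G)$ be obtained from $(Q,G)$ by replacing the $k$-th rows with
$$
\bar Q_k=\omega^{s+1},\qquad\bar G_k=\cD_k\bar\omega^{s+1}.
$$
Then $(Q,G)$ and $(\bar Q,\bar G)$ are null controllable in the same times. In particular, they have the same $\Tinf$.

For $k=1$, assumption \eqref{hyp row} means that $Q_1=0$ and $G_1^{(l)}(0)=0$ for $l<s$, and the new rows are $\bar Q_1=\lambda_{m+1}(0)^sG_1^{(s)}(0)$ and $\bar G_1=\cD_1^{s+1}G_1$.
\end{theorem}

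\begin{proof}
Let $A=Q+g*$ and $\bar A=\bar Q+\bar g*$ be the operators of the two systems. In the variable $t=\tau_{m+k}(x)$, the objects $\cD_k$, $G_k$ and $G^\zeta_{1:k-1}$ become $\frac{d}{dt}$, $g_k$ and $g_{1:k-1}$. Therefore
$$
\omega^l=A^l_k+\sum_{i=0}^{l-1}a^iA^{l-i}_{1:k-1},\qquad
\bar g_k=g_k^{(s+1)}+\sum_{i=0}^s a^ig_{1:k-1}^{(s+1-i)},
$$
where the second formula also serves to extend $\bar g_k$. Apply \eqref{taylor} at order $s+1$ to $A_k$, and at order $s+1-i$ to the $i$-th term of the sum below. This gives
\begin{equation}\label{identity}
A_k+\sum_{i=0}^s a^iJ^iA_{1:k-1}
=\sum_{l=0}^s\left(\omega^l+a^lQ_{1:k-1}\right)J^l+J^{s+1}\left(\omega^{s+1}+\bar g_k*\right)
=J^{s+1}\bar A_k.
\end{equation}
By Lemma \ref{lem row} and \ref{F1}, we have $N_T(A)=N_T(\bar A)$ for all $T\geq T_0$. Proposition \ref{prop conv} gives the conclusion. The description for $k=1$ is the chain rule applied to $G_1=g_1\circ\tau_{m+1}$.
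\end{proof}

\subsection{The formula for the minimal time}

Identity \eqref{identity} suggests performing all the row replacements at once.

\begin{definition}\label{def reduce}
We say that $A^0,\ldots,A^d\in\R^{p\times m}$ \emph{reduce to} $\hat Q\in\R^{\nmin\times m}$ if $\rank\hat Q=\nmin$ and there is an admissible matrix $L$ of size $\nmin$ such that
\begin{equation}\label{rank cond}
L(X)\sum_{l=0}^dA^l_{1:\nmin}X^l=X^d\hat Q+O(X^{d+1}).
\end{equation}
\end{definition}

\begin{theorem}\label{thm G}
Assume that the function $g$ of \eqref{def A} is of class $C^d$ and that the coefficients $A^0,\ldots,A^d$ of \eqref{taylor} reduce to $\hat Q$. Then system $(Q,G)$ satisfies $\Tinf=T^*(\hat Q)$.
\end{theorem}

In view of Proposition \ref{prop conv} and Lemma \ref{lem codim}, this is a consequence of the following lemma.

\begin{lemma}\label{lem key}
Let $A=Q+g*$ with $g\in C^d$, and assume that $A^0,\ldots,A^d$ reduce to $\hat Q$. For $T\geq T_0$, the space $\rho N_T(A)$ has finite codimension if and only if $T\geq T^*(\hat Q)$.
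\end{lemma}

\begin{proof}
After multiplying $L$ on the left by a constant unit lower triangular matrix, we may assume that the first nonzero entry of $\hat Q_k$ is in column $c_k$. By \eqref{taylor} and \eqref{rank cond},
$$
L(J)A_{1:\nmin}=J^d\hat A,\qquad\hat A=\hat Q+\hat g*,
$$
for some continuous $\hat g$. By Lemma \ref{lem row} and \ref{F1}, we may replace $A_{1:\nmin}$ by $\hat A$ in the definition of $N_T(A)$.

We now complete $\hat A$ to an $m\times m$ operator $B$, and we attach a length $\ell_i$ to each row:
$$
B_{c_k}=\hat A_k,\quad\ell_{c_k}=T_{m+k}\quad(k\leq\nmin),\qquad\qquad
B_iw=w_i,\quad\ell_i=0\quad\text{for the other }i.
$$
Then $B=U+b*$, where $b$ is continuous and $U$ is upper triangular and invertible. We have
$$
N_T(A)=B^{-1}E,\qquad E=\left\{f\in L^2(0,T)^m\ \middle|\ f_i=0\text{ on }(0,\ell_i)\text{ for all }i\right\}.
$$
For $p\leq m$ this is the definition of $N_T(A)$. For $p>m$, all the $\ell_i$ are at least $T_{2m}$. Hence $Bw\in E$ implies $w=0$ on $(0,T_{2m})$, and the equations with $j>m$ hold automatically.

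Since $B^{-1}-U^{-1}=-B^{-1}(b*)U^{-1}$ is compact, \ref{F3} shows that $\rho B^{-1}E$ has finite codimension if and only if $\rho U^{-1}E$ does. The intervals $(T-T_i,T)$ increase with $i\leq m$, so the upper triangular matrices $U$ and $U^{-1}$ preserve $\ker\rho$. Thus $U$ induces an automorphism of $L^2(0,1)^m$, which maps $\rho U^{-1}E$ onto $\rho E$. Finally, $\rho E$ is the whole space if $\ell_i\leq T-T_i$ for every $i$, and it has infinite codimension otherwise. It remains to observe that $\max_i(\ell_i+T_i)=T^*(\hat Q)$.
\end{proof}

\begin{remark}\label{rem method}
The method of \cite{HO25} applies Theorem \ref{thm row} to the rows $1,\ldots,\nmin$ in turn. Its assumption is that the first $\nmin$ rows $\hat Q$ of the final boundary matrix are independent. Its conclusion \eqref{formula} is Theorem \ref{thm G} for the final system, with $d=0$ and $L=\Id$.

This assumption also implies \eqref{rank cond} for the initial system. Indeed, let $\hat A=\hat Q+\hat g*$ be the first $\nmin$ rows of the final operator. Composing the steps gives $\hat g=\Xi(\frac{d}{dt})g_{1:\nmin}$ for an admissible matrix $\Xi$. Its degree $d$ is the highest order to which the method differentiates $G$. Composing the identities \eqref{identity} gives $L(J)A_{1:\nmin}=J^d\hat A$ with $L(X)=X^d\,\Xi(1/X)$. For $g\in C^d$, this yields \eqref{rank cond} by the uniqueness in \ref{F2}.
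\end{remark}

\begin{remark}
If Definition \ref{def reduce} is only satisfied with some $k_0<\nmin$ in place of $\nmin$, take $\ell_i=T_{m+k_0+1}$ for $i\notin\{c_1,\ldots,c_{k_0}\}$. Then $B^{-1}E\subset N_T(A)$, and the same proof gives the bound $\Tinf\leq\max_{k\leq k_0}\{T_{m+k}+T_{c_k},\,T_{m+k_0+1}+T_m\}$ of \cite[Remark 3.1]{HO25}.
\end{remark}

\section{The minimal control time of the initial system}\label{sect M}

\subsection{Main result}

Let $M_{\mathrm d}$ be the diagonal part of $M$ and let $D(x)=\exp(-\int_0^x\Lambda^{-1}M_{\mathrm d})$. Replacing $y$ by $Dy$ changes $M$ into $M^0=D(M-M_{\mathrm d})D^{-1}$, whose diagonal is zero, and changes neither $Q$ nor $\Tinf$. We set
$$
S=\Lambda^{-1},\qquad V=(v_{ij})=SM^0,\qquad\mu_{ij}=\left(\frac1{\lambda_i}-\frac1{\lambda_j}\right)^{-1}\quad(i\neq j).
$$
Starting from $P_0=\Id$, define $n\times n$ matrices $P_l\in C^{r+2-l}([0,1])$, $1\leq l\leq r+2$, by
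\begin{equation}\label{recursion}
(P_l)_{ij}=\mu_{ij}\left(P_{l-1}'+P_{l-1}V\right)_{ij}\quad(i\neq j),\qquad
(P_l)_{ii}'=-\sum_{j\neq i}(P_l)_{ij}v_{ji}.
\end{equation}
The constants $(P_l)_{ii}(0)$ are arbitrary, and one may take them all equal to zero. Let
\begin{equation}\label{def Al}
A^l=\begin{pmatrix}0&\Id_p\end{pmatrix}P_l(0)\begin{pmatrix}\Id_m\\Q\end{pmatrix}.
\end{equation}
Thus $A^0=Q$, and $A^l$ only involves derivatives of $\Lambda$ and $M$ at $x=0$ of order less than $l$.

\begin{theorem}\label{thm M}
Assume that, for some $d\leq r+1$, the matrices $A^0,\ldots,A^d$ of \eqref{def Al} reduce to $\hat Q$. Then system \eqref{syst} satisfies $\Tinf=T^*(\hat Q)$.
\end{theorem}

\subsection{Decoupling by a convolution in time}

We write $[S,\Phi]=S\Phi-\Phi S$.

\begin{lemma}\label{lem kernel}
There is $\Phi=(\phi_{ij})\in C^{r+1}([0,+\infty)\times[0,1])^{n\times n}$ such that
\begin{equation}\label{equ Phi}
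[S,\partial_t\Phi]=\partial_x\Phi+\Phi V,\qquad[S,\Phi(0,\cdot)]=V,
\end{equation}
and $\partial_t^l\Phi(0,\cdot)=P_{l+1}$ for $0\leq l\leq r+1$.
\end{lemma}

\begin{proof}
Choose polynomials $\theta_i$ with $\theta_i^{(l)}(0)=(P_{l+1})_{ii}(0)$ for $l\leq r+1$. With the condition $\phi_{ii}(\cdot,0)=\theta_i$, equations \eqref{equ Phi} read
\begin{gather}
\partial_t\phi_{ij}=\mu_{ij}\partial_x\phi_{ij}+\mu_{ij}(\Phi V)_{ij},\qquad\phi_{ij}(0,\cdot)=\mu_{ij}v_{ij}\qquad(i\neq j),\label{off diag}\\
\phi_{ii}(t,x)=\theta_i(t)-\int_0^x\sum_{j\neq i}\phi_{ij}(t,\xi)v_{ji}(\xi)\,d\xi.\label{on diag}
\end{gather}
Extend the $\mu_{ij}$ and $v_{ij}$ to $C^{r+1}$ functions on $I=[-1,2]$ that vanish near the endpoints. Composition with the flow of $\mu_{ij}$ is a strongly continuous group on $C^{r+1}(I)$, and it solves $\partial_t\phi=\mu_{ij}\partial_x\phi$. Once \eqref{on diag} is substituted, the remaining term of \eqref{off diag} is a bounded linear function of $(\phi_{ij})_{i\neq j}\in C^{r+1}(I)^{n(n-1)}$, plus a source that is polynomial in $t$. Duhamel's formula and Picard iteration give a solution in $C^0([0,+\infty);C^{r+1}(I))$. The equations then show successively that $\partial_t^l\Phi\in C^0([0,+\infty);C^{r+1-l}(I))$ for $l\leq r+1$. Differentiating them in $t$ at $t=0$ gives the recursion \eqref{recursion}.
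\end{proof}

\begin{proof}[Proof of Theorem \ref{thm M}]
We may assume that $M=M^0$. Define $h$, with $m$ rows, and $g$, with $p$ rows, by
$$
\begin{pmatrix}h\\g\end{pmatrix}=\Phi(\cdot,0)\begin{pmatrix}\Id_m\\Q\end{pmatrix}.
$$
Then $g\in C^{r+1}$, and the Taylor coefficients of $A=Q+g*$ are the matrices \eqref{def Al}.

\medskip\noindent\textbf{Step 1: decoupling.}
Let $z(t,x)=y(T-t,x)$. The equations, together with $y(T,\cdot)=0$, say that $z$ extended by zero to $t<0$ solves $\partial_xz=S\partial_tz+Vz$. We view $z$ as a continuous function of $x$ with values in $L^2(0,T)^n$. After an integration in time, this condition becomes
\begin{equation}\label{equ z}
(Jz)'=(S+VJ)z.
\end{equation}
The operators $\cP(x)=\Id+\Phi(\cdot,x)*$ are invertible, commute with $J$ and are of class $C^1$ in $x$. They satisfy
$$
\cP'J+\cP(S+VJ)=S\cP.
$$
Indeed, the difference of the two sides is the convolution with $V+J(\partial_x\Phi+\Phi V)-[S,\Phi]$, which is zero by \eqref{equ Phi}. Consequently, $z$ solves \eqref{equ z} if and only if $Z=\cP z$ solves $(JZ)'=SZ$. This is the uncoupled system with zero data at $t=0$. Its solutions are given by $L^2$ functions $F_i$ through
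\begin{equation}\label{free}
Z_i(t,x)=F_i(t+\tau_i(x)),\qquad
F_i=0\text{ on }\begin{cases}(-T_i,0)&\text{if }i\leq m,\\(0,T_i)&\text{if }i>m.\end{cases}
\end{equation}
For every such $Z$, the function $z=\cP^{-1}Z$ is in the class \eqref{class}, because $Z-z=\Phi*z$ is continuous on $[0,T]\times[0,1]$.

The boundary condition at $x=1$ only defines the control. The one at $x=0$ means that $z(\cdot,0)=(w,Qw)$ for some $w\in L^2(0,T)^m$, that is,
\begin{equation}\label{bc}
F_-=w+h*w,\qquad F_+=Aw\qquad\text{on }(0,T).
\end{equation}
So $\cR_T$ is the set of the functions $z(T,\cdot)$ obtained from \eqref{free} and \eqref{bc}.

\medskip\noindent\textbf{Step 2: the case $T<T_0$.}
Take $i$ with $T<T_i$. By \eqref{free}, $Z_i(T,\cdot)$ vanishes on a fixed interval, so $z_i(T,\cdot)$ is bounded there. The system is not null controllable in time $T$.

\medskip\noindent\textbf{Step 3: the case $T\geq T_0$.}
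Conditions \eqref{free} and \eqref{bc} are compatible exactly when $w\in N_T(A)$. They leave free the values of $F_i$ on $(T,T+T_i)$ for $i>m$, that is, the function $f=Z_+(T,\cdot)$. Hence $\cR_T$ is the range of the map
$$
N_T(A)\times L^2(0,1)^p\ni(w,f)\longmapsto z(T,\cdot)=(\rho w,f)+\bigl(\rho(h*w),0\bigr)-(\Phi*z)(T,\cdot).
$$
The map $(w,f)\mapsto z$ is bounded into $C^0([0,1];L^2(0,T)^n)$, so the last two terms define a bounded operator into $C^0([0,1])^n$. Such an operator is compact into $L^2(0,1)^n$, because it sends a weakly null sequence to a uniformly bounded sequence that tends to zero pointwise. By \ref{F3}, $\cR_T$ has finite codimension if and only if $\rho N_T(A)$ does. By Lemma \ref{lem key}, this happens if and only if $T\geq T^*(\hat Q)$. Lemma \ref{lem codim} ends the proof.
\end{proof}

\subsection{The derivatives of the backstepping kernel at the origin}

The proofs are complete. We now check that Theorem \ref{thm M} yields the matrix $\hat Q$ of \cite{HO25}. In that paper one takes any $C^{r+1}$ solution $K$, on $\{0\leq\xi\leq x\leq1\}$, to
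$$
\Lambda(x)\partial_xK+\partial_\xi\bigl(K\Lambda(\xi)\bigr)+KM^0(\xi)=0,\qquad[\Lambda(x),K(x,x)]=M^0(x),
$$
and one applies the method to the system $(Q,G)$ defined by
$$
\begin{pmatrix}G_{--}\\G\end{pmatrix}=-K(\cdot,0)\Lambda(0)\begin{pmatrix}\Id_m\\Q\end{pmatrix}.
$$
Change variables in each row $\alpha$ by setting
$$
\Psi_\alpha(t,\xi)=-K_\alpha(x,\xi)\Lambda(\xi),\qquad t=\tau_\alpha(x)-\tau_\alpha(\xi).
$$
Then $\lambda_\alpha(x)\partial_x$ becomes $\partial_t$, and $\partial_\xi$ becomes $\partial_\xi-\lambda_\alpha(\xi)^{-1}\partial_t$. The equations for $K$ thus become \eqref{equ Phi} for $\Psi$. Differentiating in $t$ gives $\partial_t^l\Psi(0,\cdot)=P_{l+1}$, where the constants in \eqref{recursion} are fixed by the diagonal of $K(\cdot,0)$.

So \eqref{recursion} provides all the derivatives of $K$ at the origin up to order $r+1$, which is the purpose of \cite[Theorem 4.1]{HO25}. Moreover, the operator \eqref{def A} of this system $(Q,G)$ has the Taylor coefficients \eqref{def Al}. By Remark \ref{rem method}, whenever the method succeeds with the $r+1$ available derivatives of $G$, Theorem \ref{thm M} applies with the same $\hat Q$.

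\begin{remark}
If $G$ happens to be smoother than $\Lambda$ and $M$, its further derivatives may be used too, because $(Q,G)$ and \eqref{syst} always have the same $\Tinf$. To see this, recall that the invertible map $y\mapsto y-\int_0^xK(x,\xi)y(\xi)\,d\xi$ turns \eqref{syst}, with $M=M^0$, into $(Q,G)$ with an extra source $G_{--}(x)y_-(t,0)$ in the first $m$ equations \cite[Section 2.2]{HVDMK19}. In the proof of Proposition \ref{prop conv}, solve these equations backward from $w$ and $y_-(T,\cdot)=0$. The relation $y^0_-=\rho w$ is only modified by an integral operator with bounded kernel, and the claim follows from \ref{F3} and Lemma \ref{lem codim}.
\end{remark}

\section{Summary and applications}\label{sect app}

In practice, one computes the matrices $A^l$ from \eqref{recursion} and \eqref{def Al} and looks for a relation \eqref{rank cond} with $d\leq r+1$ and $\rank\hat Q=\nmin$. If there is one, then $\Tinf=T^*(\hat Q)$. We go through the three applications of \cite[Section 5]{HO25}, taking $(P_l)_{ii}(0)=0$ for $l\geq1$.

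\subsection{An example}

Let $m=3$, $p=2$ and
$$
\Lambda=\diag\left(-2,-1,-\tfrac12,1,2\right),\quad
M=\begin{pmatrix}0&0&0&1&6\\0&0&0&2&1\\0&0&0&3&-1\\3&2&1&0&0\\8&9&-\frac{20}3&0&0\end{pmatrix},\quad
Q=\begin{pmatrix}0&1&-2\\0&2&-4\end{pmatrix}.
$$
The last two rows of $P_1(x)$ are $(2,1,\frac13,5x,0)$ and $(4,3,-\frac43,0,\frac{53}3x)$. Those of $P_2(0)$ are $(0,0,0,0,-\frac{38}3)$ and $0$. Hence
$$
A^0=Q,\qquad A^1=\begin{pmatrix}2&1&\frac13\\4&3&-\frac43\end{pmatrix},\qquad A^2=\begin{pmatrix}-\frac{76}3Q_1\\0\end{pmatrix}.
$$
Relation \eqref{rank cond} holds with $d=2$ and
$$
L=\begin{pmatrix}X^2&0\\-2-X&1\end{pmatrix},\qquad
\hat Q=\begin{pmatrix}Q_1\\\frac{152}3Q_1-(2,1,\frac13)\end{pmatrix}.
$$
We get $c_1=2$, $c_2=1$ and $\Tinf=\max\{T_4+T_2,\,T_5+T_1,\,T_3\}=2$.

\subsection{Systems without boundary coupling}

Let $Q=0$. Then $A^0=0$ and
$$
A^1=-Q'\diag(\lambda_1(0),\ldots,\lambda_m(0)),\qquad
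Q'=\left(\frac{m_{\alpha\beta}(0)}{\lambda_\alpha(0)-\lambda_\beta(0)}\right)_{\alpha>m,\ \beta\leq m},
$$
where $M=(m_{\alpha\beta})$. If the first $\nmin$ rows of $Q'$ are independent, we take $d=1$ and $L=\Id$ and obtain $\Tinf=T^*(Q'_{1:\nmin})$. The hypothesis is written $\rank Q'=\nmin$ in \cite{HO25}. This is the same condition for $p\leq m$. For $p>m$, the proof given there also uses the independence of the first $m$ rows.

\subsection{Systems with one positive speed}

Let $p=1$ and $Q=0$. Assume that $(m_{n1},\ldots,m_{nm})$ has a nonzero derivative at $0$ of order at most $r$, and let $r_0\geq0$ be the smallest such order. Let $\pi_l=((P_l)_{n\beta})_{\beta\leq m}$, so that $A^l=\pi_l(0)$. By induction, \eqref{recursion} shows for $1\leq l\leq r_0+1$ that the derivatives of $\pi_l$ of order less than $r_0+1-l$ vanish at $0$, and that
$$
\pi_l^{(r_0+1-l)}(0)=\frac1{\lambda_n(0)}\left(\mu_{n\beta}(0)^l\,m_{n\beta}^{(r_0)}(0)\right)_{\beta\leq m}.
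$$
Thus $A^0=\cdots=A^{r_0}=0$ and $A^{r_0+1}\neq0$. With $d=r_0+1$ and $L=1$, we obtain $\Tinf=\max\{T_{m+1}+T_c,\,T_m\}$, where $c$ is the first index such that $m_{nc}^{(r_0)}(0)\neq0$.

\end{document}
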